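# On the set of lags that can be selected consistently from time-lagged processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian processes with deterministic volatilities, bounded above and below, are correlated with a time lag $\theta$. From $n$ independent paths observed with mesh $1/m$, where $m$ is a multiple of $p$, we wish to select the integer lag $\lfloor p\theta\rfloor$ as $p\to\infty$. No procedure is consistent at every $\theta$, and we determine how large the set of consistency can be. If $nm^3$ is of order $p^{2\tau}$ with $\tau\le2$, its largest possible Hausdorff dimension is $(1-\sqrt{\tau(2-\tau)})/2$ and its largest possible packing dimension is $1-1/\tau$. If $\tau>2$, the smallest possible Hausdorff dimension of its complement is $2/\tau$. As an application, we consider the adaptive choice of a grid shift, which Robert and Rosenbaum obtained for rational lags when $n$ is proportional to $p$ and $m=p\lfloor p^a\rfloor$, $a>0$. With a different rule, their conclusion holds outside a set of dimension $4/(4+3a)$, and no rule has an exceptional set of smaller dimension.

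*AMS subject classifications:* 62F12, 62M05, 11K50, 11K55.

*Keywords:* Lagged processes; Lag selection; Lower bounds; Continued fractions; Hausdorff dimension.

## 1. Introduction

When one price follows another with a delay $\theta$, the covariance matrix of their increments over a span $1/p$ has a few non-zero diagonals. Their position is governed by the integer lag $\lfloor p\theta\rfloor$. Finding this integer is a model selection problem in which the competing models change with $p$. The lag stays fixed, but the boundaries $k/p$ between the models move, and they repeatedly pass very close to it.

Robert and Rosenbaum [12] meet this problem in their study of the eigenvalues of such matrices. Their limit theorems require the observation grid of the second process to be shifted by $\theta-\lfloor p\theta\rfloor/p+o(1/p)$. They obtain this shift from the data when $\theta$ is rational, and they note that the irrational case is different. Later work on lead-lag models studies the accuracy with which $\theta$ can be estimated; see Hoffmann, Rosenbaum and Yoshida [9], Koike [10] and, for point processes, [13]. In particular, [10] identifies the optimal rate $m^{-3/2}$ for a small lag and a single path with $m$ noiseless observations. These papers do not address exact selection.

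Here we determine how far the restriction to rational lags can be relaxed. The answer depends on how the amount of data compares with $p$. With enough data, selection is possible at almost every lag, although every procedure fails on a residual set. We find the smallest Hausdorff dimension of the set of failure. With less data, every procedure fails almost everywhere, and we find the largest Hausdorff and packing dimensions of the set of consistency. For a single path observed with mesh $1/p$, they are $(2-\sqrt3)/4$ and $1/3$. At this mesh, the Marčenko–Pastur regime, in which the number of paths is proportional to $p$, is critical, and both dimensions equal $1/2$.

Arithmetic exceptional sets in statistics go back to Cover [5], who tested the rationality of a mean outside a null set. Dembo and Peres [6] gave topological criteria for testing fixed hypotheses with finitely many errors. Our result on the set of failure is in this tradition and rests on classical metric number theory. The result on the set of consistency requires the solution of an extremal problem which appears to be new: how large can a set be if any two of its points lying on opposite sides of a fraction $k/p$ are at least $p^{-\tau}$ apart? The continued fraction methods are related to those of Good [8] and Łuczak [11]. Those authors study sets with prescribed growth of the partial quotients, whereas here the set itself has to be optimised.

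Section 2 contains the model, the selection procedures and the main theorems. Section 3 applies them to the choice of the shift in [12]. All proofs are in Section 4.

## 2. Selection of the integer lag

### 2.1. Assumptions

Let $\bar\theta\in(0,1)$ be known and let $\Theta=(0,\bar\theta)$. For $\theta\in\Theta$ and $t\in[0,1]$, set
$$X_t=\int_\theta^{\theta+t}K_u\,dB_u,\qquad Y_t=\rho\int_0^tK_u\,dB_u+\int_0^tL_u\,dB'_u .$$
Here $B$ and $B'$ are independent Brownian motions and $\rho>0$. The functions $K$ and $L$ are deterministic, measurable, and bounded above and below by positive constants. This is the model of [12], with the lead-lag relation holding on $[\theta,1]$ and without the smoothness assumption.

For each $p\ge1$, we observe $n=n_p\geq 1$ independent copies of $(X_{i/m},Y_{i/m})_{0\le i\le m}$, where $m=pM$ and $M=M_p$ is a positive integer. We write $\mathbb P_\theta$ for their law and put
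$$r_p=(nm^3)^{-1/2}\le p^{-3/2}.$$
Some statements assume that, for a finite $\tau$,
$$\log(1/r_p)/\log p\to\tau. \tag{2.1}$$

A *selector* is a sequence of integer-valued statistics $\hat\kappa_p$. Its error probability is
$$e_p(\theta)=\mathbb P_\theta[\hat\kappa_p\ne\lfloor p\theta\rfloor].$$
It is *consistent* at $\theta$ if $e_p(\theta)\to0$, and *strongly consistent* if $\sum_pe_p(\theta)<\infty$. In the latter case it almost surely makes finitely many errors, whatever the dependence between the samples for different $p$.

All our lower bounds hold for each fixed $(K,L,\rho)$, even if the selector knows these quantities. We denote the Hausdorff and packing dimensions by $\dim_H$ and $\dim_P$, and the $s$-dimensional Hausdorff measure by $\mathcal H^s$.

### 2.2. Construction of the selectors

Let $\Delta X_i^{(d)}$ and $\Delta Y_i^{(d)}$ be the increments of the $d$-th path over $I_i=((i-1)/m,i/m]$. For $-1\le j\le\lceil m\bar\theta\rceil+1$, define
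$$\Gamma_j=\frac1n\sum_{d=1}^n\ \sum_{i=2}^{\lfloor m(1-\bar\theta)\rfloor-2}\Delta X_i^{(d)}\Delta Y_{i+j}^{(d)}.$$
Let $\hat\jmath$ be the first maximiser of $\Gamma_j$ over $0\le j\le\lceil m\bar\theta\rceil$. This preliminary estimator is a version of the contrast estimator of [9].

If $\hat\jmath$ is not a multiple of $M$, we take $\hat\kappa_p=\lfloor\hat\jmath/M\rfloor$. If $\hat\jmath=kM$, we take
$$\hat\kappa_p=\begin{cases}k&\text{if }T_k\ge h_{k,p},\\ k-1&\text{otherwise,}\end{cases}\qquad\text{where } T_k=\sqrt{nm}\,(\Gamma_{kM+1}-\Gamma_{kM-1}). \tag{2.2}$$
All the selectors constructed below have this form. They differ only in the deterministic thresholds $h_{k,p}$.

### 2.3. Asymptotic theory

Our main result concerns the set of consistency.

**Theorem 2.1.** *Assume (2.1), with either $\tau<2$, or $\tau=2$ and $\liminf p^2r_p>0$.*

*(i) The set $\mathcal C$ of lags at which a given selector is consistent satisfies*
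$$\dim_H\mathcal C\le\frac{1-\sqrt{\tau(2-\tau)}}2,\qquad \dim_P\mathcal C\le1-\frac1\tau .$$

*(ii) There is a selector, not depending on $(K,L,\rho)$, that is strongly consistent on a set which contains $\Theta\cap\mathbb Q$ and attains both bounds.*

In the critical regime, we can also measure what is gained by tolerating a small error probability.

**Theorem 2.2.** *Assume that $m=p$ and $2p/n\to\gamma\in(0,\infty)$. Let $\mathcal D(\varepsilon)$ be the supremum, over all selectors, of $\dim_H\{\theta:\limsup_p e_p(\theta)\le\varepsilon\}$. There are constants $c,C>0$, depending only on $(\bar\theta,K,L,\rho)$, such that for all sufficiently small $\varepsilon>0$,*
$$\frac12+\frac{c}{\sqrt{\gamma\log(1/\varepsilon)}}\le\mathcal D(\varepsilon)\le\frac12+\frac{C}{\sqrt{\gamma\log(1/\varepsilon)}} .$$

We now turn to the set of failure. Let $\delta_p(\theta)=\min_{k\in\mathbb Z}|\theta-k/p|$. For irrational $\theta$, the irrationality exponent $\mu(\theta)$ is the infimum of those $\mu$ for which $\delta_p(\theta)\ge p^{-\mu}$ for all large $p$.

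**Theorem 2.3.** *Assume that $r_p$ is within constant factors of a non-increasing sequence.*

*(i) For every selector, the set $\mathcal F=\{\theta:\limsup_p e_p(\theta)\ge1/2\}$ is residual in $\Theta$. If $s\in(0,1]$ and $\sum_pp\,r_p^s=\infty$, then $\mathcal H^s(\mathcal F)=\mathcal H^s(\Theta)$.*

*(ii) There is a selector, not depending on $(K,L,\rho)$, with the following properties.*

- *It is consistent whenever $\delta_p(\theta)/r_p\to\infty$.*
- *The set where it is not consistent is $\mathcal H^s$-null for every $s\in(0,1]$ with $\sum_pp\,r_p^s<\infty$.*
- *It is strongly consistent at every rational $\theta$, at almost every $\theta$ if $\sum_p p\,r_p<\infty$, and, under (2.1), at every irrational $\theta$ with $\mu(\theta)<\tau$.*

Thus, if (2.1) also holds with $\tau>2$, the smallest Hausdorff dimension of the set of failure is $2/\tau$. When $m=p$ and $n_p$ is non-decreasing, consistency at almost every lag is possible if and only if $\sum_p(pn_p)^{-1/2}<\infty$.

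The extra condition at $\tau=2$ in Theorem 2.1 cannot be dropped. If $p^2r_p\to0$, the selector of Theorem 2.3 is consistent at all badly approximable lags, and these form a set of dimension one [3].

## 3. Application: adaptive choice of the shift

We now take $m=p\lfloor p^a\rfloor$ with $a>0$, and $2p/n\to\gamma\in(0,\infty)$, as in [12]. There, the grid of $Y$ is shifted by $l_p/m$, with $l_p\in\{0,\dots,M-1\}$. The limit theorems are proved under the condition
$$|l_p-l_p^*|/m=o(1/p),\qquad\text{where } l_p^*=m\theta-M\lfloor p\theta\rfloor. \tag{3.1}$$
Proposition 3.4 of [12] provides a shift, computed from $\lfloor n/\log n\rfloor$ auxiliary paths, which satisfies (3.1) almost surely when $\theta$ is rational. The next result extends this conclusion, with an exceptional set of optimal dimension.

**Corollary 3.1.** *In this setting, the following holds.*

*(i) There is a shift $\hat l_p$, computed from $\lfloor n/\log n\rfloor$ paths and not depending on $(K,L,\rho)$, such that almost surely $|\hat l_p-l_p^*|<1$ for all large $p$, provided that $\theta$ is rational or $\mu(\theta)<2+3a/2$. The remaining lags are transcendental and form a set of Hausdorff dimension $4/(4+3a)$.*

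*(ii) For every shift $\hat l_p$ computed from $O(p)$ paths,*
$$\limsup_{p\to\infty}\mathbb P_\theta\Big[\frac{|\hat l_p-l_p^*|}m>\frac1{4p}\Big]\ge\frac12$$
*on a residual set of lags whose $\mathcal H^{4/(4+3a)}$-measure is infinite.*

Part (i) gives (3.1) almost surely for a shift that is independent of the main sample. This is the property from which [12] deduces the adaptive version of its central limit theorem.

Part (ii) concerns condition (3.1) as stated, which amounts to knowing the integer lag. It does not exclude spectral limit theorems that would need $l_p^*$ only modulo $M$. Indeed, by (4.1) below, $\hat\jmath$ estimates $l_p^*$ modulo $M$ to within one unit at every $\theta$.

## 4. Proofs

The letters $c$ and $C$ stand for positive constants that depend only on $(\bar\theta,K,L,\rho)$. Their values can change between occurrences.

### 4.1. Statistical lemmas

**Lemma 4.1.** *For $\theta,\theta'\in\Theta$, the Kullback–Leibler divergence satisfies*
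$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le C(\theta-\theta')^2/r_p^2 .$$

**Proof.** Let $V_\theta$ be the covariance matrix of $\sqrt m(\Delta X_1,\dots,\Delta X_m,\Delta Y_1,\dots,\Delta Y_m)$. For $\alpha,\alpha'\in\mathbb R^m$, put $f=\sqrt m\sum_i\alpha_i1_{\theta+I_i}$ and $g=\sqrt m\sum_i\alpha'_i1_{I_i}$. The quadratic form of $V_\theta$ at $(\alpha,\alpha')$ equals
$$\int(f+\rho g)^2K^2+\int g^2L^2 .$$
Since $\|f\|_2=|\alpha|$ and $\|g\|_2=|\alpha'|$, the eigenvalues of $V_\theta$ lie in $[c,C]$.

The matrix $V_\theta$ has at most $6m$ non-zero entries. The entries that depend on $\theta$ are $m\int_{\theta+I_i}K^2$ and $m\rho\int_{(\theta+I_i)\cap I_j}K^2$, and they are $Cm$-Lipschitz in $\theta$. Hence, in Frobenius norm,
$$\|V_\theta-V_{\theta'}\|_F^2\le Cm^3(\theta-\theta')^2.$$
Let $\lambda_i\in[c,C]$ be the eigenvalues of $V_{\theta'}^{-1/2}V_\theta V_{\theta'}^{-1/2}$. Then
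$$\mathrm{KL}=\frac n2\sum_i(\lambda_i-1-\log\lambda_i)\le Cn\sum_i(\lambda_i-1)^2\le Cnm^3(\theta-\theta')^2.\qquad\square$$

**Lemma 4.2.** *There are constants $c_0,c_1>0$ such that the following holds for large $p$. Put $\pi_p(x)=2\exp(-c_0\min(x^2,x\sqrt p))$ for $x\ge0$, and $\pi_p(x)=2$ for $x<0$. Then*
$$\mathbb P_\theta[|\hat\jmath-m\theta|\ge1]\le Ce^{-cp}, \tag{4.1}$$
*and the selector (2.2) satisfies*
$$e_p(\theta)\le Ce^{-cp}+\sum_{k:\,|\theta-k/p|<1/m}\pi_p\Big(c_1\frac{|\theta-k/p|}{r_p}-\sigma_kh_{k,p}\Big), \tag{4.2}$$
*where $\sigma_k=1$ if $\theta\ge k/p$ and $\sigma_k=-1$ otherwise. The sum has at most two terms.*

**Proof.** The set $(\theta+I_i)\cap I_{i+j}$ has length $(1-|m\theta-j|)_+/m$. Therefore
$$\mathbb E\Gamma_j=0\ \text{ if }|m\theta-j|\ge1,\qquad \mathbb E\Gamma_j\ge c_1(1-|m\theta-j|)\ \text{ otherwise.} \tag{4.3}$$
The variables $\sqrt{nm}\,\Gamma_j$ and $T_k$ are quadratic forms in $2nm$ independent standard Gaussian variables. Since $V_\theta$ has bounded operator norm, the eigenvalues of these forms are at most $C(nm)^{-1/2}$ in absolute value. By Bernstein's inequality, each variable deviates from its mean by at least $x\geq 0$ with probability at most
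$$2\exp\big(-c_0\min(x^2,x\sqrt{nm})\big)\le\pi_p(x).$$

Some $j$ has $\mathbb E\Gamma_j\ge c_1/2$. So $|\hat\jmath-m\theta|\ge1$ forces $|\Gamma_j-\mathbb E\Gamma_j|\ge c_1/4$ for some $j$. This has probability at most $Cme^{-cnm}$, which gives (4.1).

On the event $|\hat\jmath-m\theta|<1$, the selector errs only if $\hat\jmath=kM$ for some $k$ and the test (2.2) chooses the wrong side of $k/p$. When $|\theta-k/p|<1/m$, (4.3) gives
$$\sigma_k\mathbb ET_k\ge c_1|\theta-k/p|/r_p .$$
The deviation bound then yields (4.2). $\square$

Observe that, for $x<y$, we have $\lfloor px\rfloor\ne\lfloor py\rfloor$ exactly when $x<k/p\le y$ for some integer $k$.

**Lemma 4.3.** *Let $p$ be large, let $0<h\le c_1z/2$, and let $E\subset\Theta$. Suppose that $|x-y|\ge2zr_p$ whenever $x,y\in E$ and $\lfloor px\rfloor\ne\lfloor py\rfloor$. Then there are thresholds $h_{k,p}=\pm h$, with signs determined by $E$ and $zr_p$, such that*
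$$\sup_{\theta\in E}e_p(\theta)\le Ce^{-cp}+2\pi_p(h).$$

**Proof.** For each $k$, the set $E$ misses at least one of the intervals $(k/p-zr_p,k/p)$ and $[k/p,k/p+zr_p)$. Take $h_{k,p}=-h$ if it misses the first, and $h_{k,p}=h$ otherwise. For $\theta\in E$, every argument of $\pi_p$ in (4.2) is then at least $\min(h,c_1z-h)=h$. $\square$

We say that $E\subset(0,1)$ is *$(\tau,A)$-separated* if, for all $x,y\in E$ and all $p\ge1$,
$$\lfloor px\rfloor\ne\lfloor py\rfloor\quad\Longrightarrow\quad|x-y|\ge Ap^{-\tau}.$$

**Lemma 4.4.** *Suppose that $r_p\ge bp^{-\tau}$ for some $b>0$ and all large $p$, and let $0<\varepsilon<1/64$. For any selector, $\{\theta:\limsup_p e_p(\theta)\le\varepsilon\}$ is covered by countably many $(\tau,A)$-separated sets, with $A=cb\sqrt{\log(1/\varepsilon)}$.*

**Proof.** The set is covered by the sets $E_N=\{\theta:e_p(\theta)\le2\varepsilon\text{ for all }p\ge N\}$, with $N$ large. Split each $E_N$ into finitely many pieces according to the value of $(\lfloor p\theta\rfloor)_{p<N}$.

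If $x$ and $y$ belong to the same piece and $\lfloor px\rfloor\ne\lfloor py\rfloor$, then $p\ge N$. Lemma 4.1 and the Bretagnolle–Huber inequality [14, Lemma 2.6] give
$$4\varepsilon\ge e_p(x)+e_p(y)\ge\tfrac12\exp\big(-C(x-y)^2/r_p^2\big).$$
Hence $|x-y|\ge cr_p\sqrt{\log(1/\varepsilon)}$. $\square$

### 4.2. The dimensions of separated sets

We recall some facts on continued fractions; see [3, Chapter 1]. A *cylinder* $v$ is the set of irrational numbers in $(0,1)$ whose partial quotients begin with a given, possibly empty, finite word. Let $P/q$ and $P_-/q_-$ be the last two convergents of this word. We call $q$ the *denominator* of $v$ and $P/q$ its *base point*. The closure of $v$ is an interval with $P/q$ as an endpoint, and every fraction in it has denominator at least $q$.

The *children* of $v$ are obtained by appending a partial quotient $b\ge1$. The denominator of such a child is $Q=bq+q_-\ge q$. Its closure consists of the points of $\bar v$ with
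$$\frac1{q(Q+q)}\le\Big|x-\frac Pq\Big|\le\frac1{qQ}, \tag{4.4}$$
and the two endpoints have denominators $Q+q$ and $Q$, respectively. Consequently, if $x$ and $y$ lie in children of $v$ with denominators $Q<Q'$, then:

- **(F1)** some fraction with denominator at most $2Q$ lies strictly between $x$ and $y$;
- **(F2)** every fraction between $x$ and $y$ has denominator at least $Q$;
- **(F3)** if the two appended partial quotients differ by at least $D$, then
$$|x-y|\ge\frac{D-1}{(Q+q)(Q+Dq)} .$$

**Proposition 4.5.** *Let $\tau=1+\beta$ with $0<\beta\le1$, let $0<\eta<1$, and put $\beta'=(\beta+\eta)/(1+\eta)$. Every $(\tau,16/\eta)$-separated set $E$ satisfies*
$$\dim_PE\le\frac{\beta+\eta}\tau,\qquad \dim_HE\le(1+\eta)\,\frac{1-\sqrt{1-\beta'^2}}2 .$$

**Proof.** Put $A=16/\eta$ and discard the rational points of $E$. Call a cylinder *occupied* if it meets $E$, and *branching* if it has at least two occupied children. A point of $E$ that lies in only finitely many branching cylinders is the only point of $E$ in some cylinder. There are countably many such points, so it suffices to consider the set $E'$ of the others.

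*First step: an inequality at each branching cylinder.* Let $v$ be branching, with base point $P/q$. Let $Q^{(1)}<Q^{(2)}<\cdots$ be the denominators of its occupied children. We claim that
$$\sum_i\big(q\,(Q^{(i)})^{-\beta'}\big)^{1+\eta}\le\frac12. \tag{4.5}$$

Choose a point of $E$ in the $i$-th occupied child, and let $d_i$ be its distance to $P/q$. The sequence $d_i$ decreases. By (F1) and separation,
$$d_i-d_{i+1}\ge(A/4)(Q^{(i)})^{-\tau}$$
whenever there is an $(i+1)$-th occupied child. Taking $i=1$ and using $d_1\le1/(qQ^{(1)})$, we obtain
$$(Q^{(i)})^\beta\ge(Q^{(1)})^\beta\ge Aq/4\qquad\text{for all }i. \tag{4.6}$$
If there is a last occupied child, with index $i$, set $d_{i+1}=0$. For this child, (4.4) and (4.6) give $d_i\ge1/(2qQ^{(i)})\ge(A/8)(Q^{(i)})^{-\tau}$. Thus, for every $i$,
$$(Q^{(i)})^{-\tau}\le(8/A)(d_i-d_{i+1}).$$
Since $Q^{(i)}\le1/(qd_i)$ and $d_1\le q^{-2}$, the sum in (4.5) is
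$$\sum_iq^{1+\eta}(Q^{(i)})^{1-\eta}(Q^{(i)})^{-\tau}\le\frac{8q^{2\eta}}A\sum_id_i^{\eta-1}(d_i-d_{i+1})\le\frac{8q^{2\eta}}A\int_0^{d_1}u^{\eta-1}du\le\frac8{A\eta}.$$
This proves (4.5).

*Second step: weights.* For $x\in E'$, let $v_1\supset v_2\supset\cdots$ be the branching cylinders containing $x$. Let $q_j$ be the denominator of $v_j$, and let $Q_j$ be that of its child containing $x$. Put $Q_0=1$. Then $Q_{j-1}\le q_j$, and $Q_j\ge4q_j$ by (4.6). Define
$$w(v_j)=\prod_{i<j}q_iQ_i^{-\beta'} .$$
This quantity depends only on $v_j$. Each occupied child contains at most one maximal branching cylinder. By (4.5) and induction, the sum of $w(v)^{1+\eta}$ over the branching cylinders of generation $j$ is therefore at most $2^{1-j}$. Summing over all branching cylinders that meet $E'$, we get
$$\sum_vw(v)^{1+\eta}\le2. \tag{4.7}$$

Write $\ell_j=\log Q_j$ and $S_j=\sum_{i=1}^j(\beta'\ell_i-\ell_{i-1})$, with $S_0=0$. As $\beta'\le1$,
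$$-\log w(v_{j+1})\le S_j=\beta'\ell_j-(1-\beta')\sum_{i<j}\ell_i\le\beta'\ell_j. \tag{4.8}$$

*Third step: the packing dimension.* Fix $R>1$. For $x\in E'$, let $j$ be the first index with $Q_j\ge R$. By (4.4), $x$ is within $1/(q_jR)$ of the base point of $v_j$. Since $Q_{j-1}\le\min(R,q_j)$, (4.8) gives
$$R^{\beta+\eta}w(v_j)^{1+\eta}\ge(R/Q_{j-1})^{\beta+\eta}\ge\max(1,R^\beta/q_j).$$
The interval of radius $1/(q_jR)$ around the base point can thus be covered by at most
$$1+2R^\beta/q_j\le3R^{\beta+\eta}w(v_j)^{1+\eta}$$
intervals of length $R^{-\tau}$. By (4.7), at most $6R^{\beta+\eta}$ such intervals cover $E'$. The upper box dimension of $E'$, and hence $\dim_PE$, is at most $(\beta+\eta)/\tau$.

*Fourth step: the Hausdorff dimension.* If $\beta=1$, the bound follows from the third step. Otherwise $\beta'<1$, and we fix $s$ with
$$\frac{1-\sqrt{1-\beta'^2}}2<s<\frac12 .$$
Then $\zeta:=2\sqrt{s(1-s)}-\beta'>0$.

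Let $J(v)$ be the closed interval of radius $w(v)^{1/s}$ around the base point of $v$. By (4.7), the points lying in infinitely many $J(v)$ form an $\mathcal H^{s(1+\eta)}$-null set. We show that this set contains $E'$.

Suppose that $x\in E'$ and that $x\notin J(v_{j+1})$ for all large $j$. For these $j$, (4.4) gives $w(v_{j+1})^{1/s}<1/(q_{j+1}Q_{j+1})$. By (4.8),
$$s(\ell_j+\ell_{j+1})<S_j .$$
Put $u_j=S_j/\ell_j-s$. The last inequality and (4.8) imply
$$0<u_j\le1-s,\qquad \ell_j/\ell_{j+1}>s/u_j .$$
Since $S_{j+1}=S_j+\beta'\ell_{j+1}-\ell_j$, we deduce that
$$u_{j+1}=\beta'-s-(1-s-u_j)\frac{\ell_j}{\ell_{j+1}}\le\beta'-\frac{s(1-s)}{u_j}\le u_j-\zeta,$$
where the last step is the arithmetic–geometric mean inequality. This cannot hold for all large $j$, because $u_j>0$. Hence $\dim_HE\le s(1+\eta)$, and we let $s$ decrease to its lower bound. $\square$

**Proposition 4.6.** *Let $\tau=1+\beta$ with $0<\beta<1$, and let $\lambda>1/\beta$. Every open subinterval of $(0,1)$ contains a compact $(\tau,1)$-separated set $E$ of irrational numbers with*
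$$\dim_HE\ge\frac{\beta\lambda-1}{\lambda^2-1},\qquad \dim_PE\ge\frac{\beta-1/\lambda}\tau .$$
*For $\lambda=(1+\sqrt{1-\beta^2})/\beta$, the first bound equals $(1-\sqrt{1-\beta^2})/2$.*

**Proof.** Start from a cylinder whose closure lies in the given interval and whose denominator $R_0$ is large. For $j\ge1$, set
$$R_j=R_{j-1}^\lambda,\qquad D_j=\lceil4R_j^{1-\beta}\rceil+1,\qquad N_j=\Big\lfloor\frac{R_j^\beta}{12R_{j-1}}\Big\rfloor .$$
Since $\beta\lambda>1$, all the $N_j$ are at least $2$ if $R_0$ is large enough.

We retain cylinders inductively, so that those of level $j$ have denominators in $[R_j,2R_j]$. Consider a retained cylinder of level $j-1$, with denominator $q$. Among its children, take those whose last partial quotient is a multiple of $D_j$. Their denominators form an arithmetic progression with step $qD_j\le12R_{j-1}R_j^{1-\beta}$. At least $N_j$ of these denominators lie in $[R_j,2R_j]$, and we retain exactly $N_j$ such children. By (F3), their closures are at mutual distance at least
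$$(D_j-1)/(4R_j^2)\ge R_j^{-\tau}.$$

Let $E$ be the intersection over $j$ of the union of the closed retained cylinders of level $j$. It is compact, and it contains no fraction because $R_j\to\infty$. If two points of $E$ first fall in different cylinders at level $j$, then by (F2) every fraction $k/p$ between them has $p\ge R_j$. Their distance is at least $R_j^{-\tau}\ge p^{-\tau}$. So $E$ is $(\tau,1)$-separated.

We use the standard estimate [7, Example 4.6]. If each interval of level $j-1$ of a Cantor construction contains $N_j\geq 2$ intervals of level $j$, separated by gaps of at least $\epsilon_j$ with $\epsilon_j$ decreasing, then the limit set has Hausdorff dimension at least
$$\liminf_j\frac{\log(N_1\cdots N_{j-1})}{-\log(N_j\epsilon_j)} .$$
Here $\epsilon_j=R_j^{-\tau}$ and $\log N_j=(\beta-1/\lambda)\log R_j+O(1)$. Therefore
$$\dim_HE\ge\frac{(\beta-1/\lambda)/(\lambda-1)}{1+1/\lambda}=\frac{\beta\lambda-1}{\lambda^2-1}.$$

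Every non-empty relatively open subset of $E$ contains, for all large $j$, at least $N_j$ points at mutual distance at least $R_j^{-\tau}$. Its upper box dimension is thus at least $(\beta-1/\lambda)/\tau$. By Baire's theorem, any countable cover of $E$ has a member whose closure contains such a subset. This gives the bound on $\dim_PE$.

Finally, let $y=\sqrt{1-\beta^2}$ and $\lambda=(1+y)/\beta$. Then $\beta\lambda-1=y$ and $\lambda^2-1=2y/(1-y)$, so their ratio is $(1-y)/2$. $\square$

### 4.3. Proof of Theorem 2.1

(i) If $\tau<2$, take $\tau'\in(\tau,2)$. If $\tau=2$, take $\tau'=2$. In both cases $r_p\ge bp^{-\tau'}$ for some $b>0$ and all large $p$.

Given $\eta\in(0,1)$, Lemma 4.4 with $\varepsilon$ small enough covers $\mathcal C$ by countably many $(\tau',16/\eta)$-separated sets. Both dimensions are countably stable, so the bounds of Proposition 4.5 apply to $\mathcal C$. We let $\eta\to0$ and $\tau'\to\tau$, and note that $1-(\tau-1)^2=\tau(2-\tau)$.

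(ii) Choose disjoint open intervals in $\Theta$, and numbers $\tau_i\in(1,\tau)$ increasing to $\tau$. In the $i$-th interval, take a set $E_i$ from Proposition 4.6 with exponent $\tau_i$. For odd $i$, use the particular value of $\lambda$ given there. Along even $i$, let $\lambda\to\infty$. Then
$$\dim_H\bigcup_iE_i\ge\frac{1-\sqrt{\tau(2-\tau)}}2,\qquad \dim_P\bigcup_iE_i\ge1-\frac1\tau .$$

Enumerate $\Theta\cap\mathbb Q$. Let $G_N$ consist of the first $N$ of these rationals together with $E_1,\dots,E_N$. This is a finite union of disjoint compact sets, each of which is $(\tau_N,1)$-separated. For fixed $N$ and large $p$, any $x,y\in G_N$ with $\lfloor px\rfloor\ne\lfloor py\rfloor$ therefore satisfy
$$|x-y|\ge p^{-\tau_N}\ge2r_p\log^2p .$$

Choose $N(p)\to\infty$ so slowly that this holds for $G_{N(p)}$ for all large $p$. Apply Lemma 4.3 to $G_{N(p)}$, with $z=\log^2p$ and $h=\log p$. The thresholds do not involve $(K,L,\rho)$, and the condition $h\le c_1z/2$ holds for large $p$.

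Every $\theta\in\bigcup_NG_N$ belongs to $G_{N(p)}$ for large $p$. For such $p$ we have $e_p(\theta)\le Ce^{-c\log^2p}$, which is summable. $\square$

### 4.4. Proof of Theorem 2.2

Here $p^2r_p\to\sqrt{\gamma/2}$. Put $\Lambda=\sqrt{\gamma\log(1/\varepsilon)}$.

*Upper bound.* By Lemma 4.4, the set under study is covered by countably many $(2,A)$-separated sets, with $A=c\Lambda$. For small $\varepsilon$ we have $A>16$. Proposition 4.5 with $\eta=16/A$ then gives $\mathcal D(\varepsilon)\le1/2+8/A$.

*Lower bound.* Set
$$h=\sqrt{c_0^{-1}\log(4/\varepsilon)},\qquad z=2h/c_1,\qquad D=\lceil8z\sqrt\gamma\rceil+1 .$$
Let $E$ be the set of irrational numbers in $(0,1)$ whose partial quotients are all multiples of $D$. For small $\varepsilon$, we have $D\le C\Lambda$ and $E\subset(0,1/D)\subset\Theta$.

For two points of $E$, we have $Q\ge Dq$ in (F3). Together with (F2), this shows that $E$ is $(2,(D-1)/4)$-separated. Since $(D-1)/(4p^2)\ge2zr_p$ for large $p$, Lemma 4.3 provides a selector with
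$$\limsup_pe_p(\theta)\le4e^{-c_0h^2}=\varepsilon\qquad\text{for all }\theta\in E.$$

It remains to bound $\dim_HE$. The contractions $x\mapsto1/(kD+x)$, $k\ge1$, of $[0,1]$ have disjoint images. The derivative of the $k$-th one is at least $(2kD)^{-2}$ in absolute value. By [7, Proposition 9.7], the attractor of the first $N$ of them has dimension at least $s$ if $\sum_{k\le N}(2kD)^{-2s}\ge1$. This attractor is contained in $E$. With $\eta=1/(4D)$, we have $(2D)^\eta\le2$, and so
$$\sum_{k\ge1}(2kD)^{-1-\eta}>\frac{(2D)^{-1-\eta}}\eta\ge1 .$$
Hence $\dim_HE\ge1/2+1/(8D)\ge1/2+c/\Lambda$. $\square$

### 4.5. Proof of Theorem 2.3

(i) Lemma 4.1 remains true, up to its constant, when $r_p$ is replaced by a comparable sequence. We may therefore assume that $r_p$ is non-increasing. Let $\omega_p\in(0,1]$ decrease to zero.

Consider $k$ with $[k/p-r_p,k/p+r_p]\subset\Theta$. Let $U_{k,p}$ be the open interval of length $\omega_pr_p$ adjacent to $k/p$. We place it on the left of $k/p$ if $\mathbb P_{k/p}[\hat\kappa_p\ge k]\ge1/2$, and on the right otherwise. By Lemma 4.1 and Pinsker's inequality,
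$$e_p(\theta)\ge\tfrac12-O(\omega_p)\qquad\text{for }\theta\in U_{k,p},$$
uniformly in $k$ and $\theta$. Thus $\mathcal F$ contains $\limsup U_{k,p}$, the set of points lying in infinitely many of these intervals. This set is residual, because $\bigcup_{p\ge N}\bigcup_kU_{k,p}$ is open and dense in $\Theta$ for every $N$.

Now suppose that $\sum_pp\,r_p^s=\infty$. Let $\omega_p$ decrease so slowly that $\psi_p=(\omega_pr_p/2)^s$ satisfies $\sum_pp\,\psi_p=\infty$. For an interval $U$ of radius $r$, let $U^s$ be the concentric interval of radius $r^s$. We use three classical results.

- *Khintchine's theorem* [1]. If $\psi_p$ is non-increasing and $\sum_pp\,\psi_p=\infty$, then almost every $\theta$ has $\delta_p(\theta)<\psi_p$ infinitely often.
- *Cassels' lemma* [4]. Take a sequence of intervals with lengths tending to zero, and replace each by a subinterval occupying at least a fixed proportion of it. The limsup set then changes by a null set.
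- *The mass transference principle* [2]. If intervals $U_i$ have radii tending to zero and $\limsup U_i^s$ has full measure in an interval $\Theta$, then $\mathcal H^s(\Theta\cap\limsup U_i)=\mathcal H^s(\Theta)$.

The interval $U_{k,p}^s$ is contained in the interval of radius $2\psi_p$ around $k/p$ and occupies half of it. By the first two results, $\limsup U_{k,p}^s$ has full measure in $\Theta$. This proves the claim for $s=1$, and the third result proves it for $s<1$.

(ii) Following the idea of Cover [5], we give simple fractions a special treatment. Call $k/p$ *special* if its denominator $q$ in lowest terms satisfies $r_q^2\ge r_p$. In (2.2), take $h_{k,p}=-\log p$ for special fractions and $h_{k,p}=0$ for the others.

Let $\theta$ be rational, with denominator $q$. If $k/p=\theta$ and $p$ is large, then $k/p$ is special and its term in (4.2) is $\pi_p(\log p)$. If $k/p\ne\theta$, then $|\theta-k/p|/r_p\ge\sqrt p/q$. In both cases the terms are summable in $p$, so the selector is strongly consistent at $\theta$.

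Next suppose that $\delta_p(\theta)/r_p\to\infty$. Then $\theta$ is irrational, and there is $b>0$ with $\delta_q(\theta)\ge br_q$ for all $q$. For a special fraction $k/p$ with reduced denominator $q$,
$$|\theta-k/p|/r_p\ge br_q/r_p\ge br_p^{-1/2}\ge bp^{3/4}.$$
The special fractions therefore make a summable contribution to (4.2), and
$$e_p(\theta)\le2\pi_p\big(c_1\delta_p(\theta)/r_p\big)+\epsilon_p(\theta),\qquad\text{with }\sum_p\epsilon_p(\theta)<\infty. \tag{4.9}$$
This proves consistency at $\theta$. If (2.1) holds and $\mu(\theta)<\tau$, then $\delta_p(\theta)/r_p$ eventually exceeds a positive power of $p$, and (4.9) gives strong consistency.

The lags at which the selector is not consistent lie in
$$\bigcup_{N\ge1}\{\theta:\delta_p(\theta)\le Nr_p\text{ infinitely often}\}.$$
For given $N$ and $p$, the condition $\delta_p(\theta)\le Nr_p$ defines at most $p+1$ intervals of length $2Nr_p$. The union is thus $\mathcal H^s$-null when $\sum_pp\,r_p^s<\infty$.

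Finally, if $\sum_pp\,r_p<\infty$, then (4.9) holds at almost every $\theta$. Moreover,
$$\int_\Theta\pi_p\big(c_1\delta_p(\theta)/r_p\big)\,d\theta\le Cp\,r_p .$$
Summing over $p$ gives strong consistency almost everywhere. $\square$

### 4.6. Proof of Corollary 3.1

(i) With $\lfloor n/\log n\rfloor$ paths, $r_p$ is of order $p^{-2-3a/2}\sqrt{\log p}$. So (2.1) holds with $\tau=2+3a/2$. Take the selector of Theorem 2.3(ii), and let $\hat l_p$ be the element of $\{0,\dots,M-1\}$ closest to $\hat\jmath-M\hat\kappa_p$.

Since $l_p^*\in[0,M)$, we have $|\hat l_p-l_p^*|<1$ whenever $\hat\kappa_p=\lfloor p\theta\rfloor$ and $|\hat\jmath-m\theta|<1$. The almost sure statement follows from strong consistency, (4.1) and the Borel–Cantelli lemma.

By Roth's theorem, irrational algebraic numbers have $\mu(\theta)=2$. By the Jarník–Besicovitch theorem, the irrational numbers in $\Theta$ with $\mu(\theta)\ge\tau$ form a set of dimension $2/\tau=4/(4+3a)$. Both results can be found in [3].

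(ii) By adding unused paths, we may assume that their number is a fixed integer multiple of $p$. Then $r_p$ is of order $p^{-2-3a/2}$, and $\sum_pp\,r_p^s=\infty$ for $s=4/(4+3a)<1$.

Given $\hat l_p$, let $\hat\kappa_p$ be an integer closest to
$$\frac{\hat\jmath-\hat l_p}M=\lfloor p\theta\rfloor+\frac{\hat\jmath-m\theta}M+\frac{l_p^*-\hat l_p}M .$$
Once $M\ge4$, this selector is correct whenever $|\hat\jmath-m\theta|<1$ and $|\hat l_p-l_p^*|\le M/4$. By (4.1),
$$\mathbb P_\theta\big[|\hat l_p-l_p^*|>M/4\big]\ge e_p(\theta)-Ce^{-cp}.$$
Theorem 2.3(i) completes the proof. $\square$
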